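# Final-Model Privacy under Live Gaussian Monitoring: A Fully Adaptive Filter for Amplification by Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification by iteration (PABI) spreads the effect of a record over the noise of later hidden updates. The best spreading depends on the whole schedule, so existing certificates need that schedule in advance. We remove this requirement for Gaussian iterations with certified Lipschitz updates. The trainer may publish Gaussian-noised Lipschitz statistics of the hidden iterate, and use them to choose step sizes, anchors, noise scales, public batches and model release times.

Let $\mathcal C$ be the causal PABI certificate computed in hindsight on the realized schedule, and let $\mathcal M$ be the total squared sensitivity of the monitors in noise units. For any fixed $\beta\in(0,1/2]$, enforcing $(1+\beta)\mathcal C+K\mathcal M/\beta\le\mu^2$ on every run gives $(\alpha,\alpha\mu^2/2)$-Rényi privacy at all orders. Here $K$ is a large absolute constant, independent of the horizon and dimension. With separate budgets $\mu_{\rm f}^2$ for $\mathcal C$ and $\mu_{\rm m}^2$ for $\mathcal M$, this gives $\mu^2=\mu_{\rm f}^2+O(\mu_{\rm f}\mu_{\rm m}+\mu_{\rm m}^2)$. For $\mu_{\rm m}\le\mu_{\rm f}\le1$ the cross term is necessary, even with one monitor bit. Additive accounting, which is valid for fixed schedules, therefore fails for adaptive ones. We do not treat amplification from a bounded diameter or from secret subsampling.

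## 1 Introduction

Training runs are usually steered while they run. A trainer watches a loss or a gradient norm, adjusts the step size or regularizer, and stops when progress ends. Step-wise accounting supports this practice through privacy filters, which let every parameter depend on earlier outputs at no cost in Rényi differential privacy (RDP) (Feldman & Zrnic, 2021). However, it charges each update as if the iterate were published.

PABI avoids that charge when iterates stay hidden (Feldman et al., 2018). For proximal-anchored DP-SGD, Anonymous (2026) computes the best causal allocation of shifts and gives conditions under which its cost is independent of the horizon. That work also selects the anchor from private monitor bits. Its bits are drawn before training, at the public initialization, so they cannot respond to the run.

This restriction reflects an obstacle in the method. The optimal allocation pays for an access during a window that ends at the release, so it must know the release time and the intervening schedule. If a monitor can trigger a release after any step, an allocation based on past outputs must leave no unpaid shift after any step. It is then step-wise composition. Conditioning on the monitors fixes the schedule, but monitors of the hidden iterate also change the law of the training noise.

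We address the following question:

*If a hidden run is steered by measurements of its own iterates, can it still be charged the PABI certificate of the schedule it happened to follow?*

▷ It can, up to a factor $1+\beta$, provided the monitors are charged $O(1/\beta)$ times their usual cost. The training algorithm needs no extra noise and no waiting period before a release.

▷ The factor $1/\beta$ is necessary. A nonlinear monitor can indicate that the current model is unusually revealing while saying almost nothing about the record itself.

Our contributions are as follows.

- We prove a fully adaptive filter for Lipschitz Gaussian iterations with Lipschitz Gaussian monitors and any number of released checkpoints (Theorem 1). It assumes neither convexity nor contraction.
- We extend horizon-independent privacy for anchored DP-SGD to live monitoring and early stopping, under an interval-decay condition and a total monitor budget (Corollary 2).
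- We show that the certificate is the optimal concentrated-privacy parameter of every fixed unmonitored schedule (Proposition 1), and that our adaptivity overhead has the optimal order (Theorem 2).

## 2 Preliminaries

### 2.1 Notation

Datasets have a public number of slots. We write $D\sim D'$ if they differ in one slot, which is empty in one of them. Norms are Euclidean, $\mathrm{Lip}$ is the Lipschitz constant, and $\mathrm DF$ is the Jacobian of $F$.

### 2.2 Differential Privacy

For $\alpha>1$, let $D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\int p^\alpha q^{1-\alpha}$ (Mironov, 2017). We call a mechanism *$\mu$-concentrated* if its output laws on neighboring datasets satisfy $D_\alpha\le\alpha\mu^2/2$ for every $\alpha>1$. This is $(\mu^2/2)$-zCDP, and it implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP (Bun & Steinke, 2016).

## 3 Related Work

### 3.1 Privacy Amplification by Iteration

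Feldman et al. (2018) introduced shifted divergences. Later analyses cover bounded domains (Altschuler & Talwar, 2022), $f$-DP (Bok et al., 2024), and nonconvex losses (Chien & Li, 2025; Kong & Ribero, 2025). Their schedules do not depend on observations of the hidden run.

The closest work is Anonymous (2026), from which we take the causal certificate and the anchored update. Its adaptive bound adds a monitor cost to an envelope that is uniform over schedules. That proof uses the independence of the monitor bits from the training noise. We allow dependence and charge the realized schedule. We know of no earlier PABI filter with either feature.

### 3.2 Fully Adaptive Composition

Rogers et al. (2016) introduced privacy filters. Adaptivity is free for RDP, concentrated DP and Gaussian DP (Feldman & Zrnic, 2021; Whitehouse et al., 2023; Smith & Thakurta, 2022). Tran et al. (2026) and Regehr et al. (2026) study when filters based on exact privacy curves are valid. These results require each mechanism's cost to be fixed before it runs. In our setting, the cost of a stretch of hidden updates is decided by outputs observed during that stretch.

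Our tools are classical: Gaussian integration by parts with adapted directions (Bismut, 1984), the drift of a reweighted Brownian motion (Föllmer, 1985), and the entropy form of sub-Gaussianity (Bobkov & Götze, 1999). The new step is to control an allocation that depends on future outputs through martingales that do not depend on the allocation.

## 4 Certification Framework

### 4.1 Monitored Iterations

A *monitored iteration* starts at a public $X_0\in\mathbb R^d$ and runs

$$X_{t+1}=F_t^D(X_t)+s_t\zeta_t,\qquad Y_t=G_t^D(X_{t+1})+\xi_t, \tag{1}$$

where $\zeta_t,\xi_t$ are independent standard Gaussian vectors. The monitor $Y_t$, of any fixed finite dimension, is published. After seeing it, a controller may publish $X_{t+1}$ as a *checkpoint*, and may halt. It halts by some finite time $T$. The *transcript* consists of all monitors and checkpoints.

The maps, the scale $s_t>0$, and the controller's decisions are measurable functions of the transcript so far and of independent public randomness. The data enter only through the superscript in (1). For a pair $D\sim D'$, we assume bounds $c_t>0$ and $a_t,\ell_t,e_t\ge0$, also determined before step $t$, such that

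$$\begin{aligned}
\mathrm{Lip}(F_t^D),\ \mathrm{Lip}(F_t^{D'})&\le c_t,& \sup_x\|F_t^D(x)-F_t^{D'}(x)\|&\le a_t,\\
\mathrm{Lip}(G_t^D),\ \mathrm{Lip}(G_t^{D'})&\le \ell_t,& \sup_x\|G_t^D(x)-G_t^{D'}(x)\|&\le e_t.
\end{aligned}\tag{2}$$

The bounds $a_t,e_t$ may depend on the changed slot, and $c_t$ may exceed one. Taking $G_t=0$ skips a monitor. Projection onto a closed convex set is covered by letting $X_t$ be the point before projection and absorbing the projection into the maps.

### 4.2 Hindsight Certificate

Checkpoints divide a run into *segments*. Number the steps of a segment $0,\dots,\tau-1$. Its *monitor charge* is

$$\mathcal M=\sum_{t<\tau}(\ell_td_{t+1}+e_t)^2,\qquad d_0=0,\quad d_{t+1}=c_td_t+a_t. \tag{3}$$

Here $d_t$ bounds the distance between neighboring runs that share their noise and schedule. If the segment ends in a checkpoint, its *release charge* is

$$\mathcal C=\min\Big\{\sum_{t<\tau}\frac{u_t^2}{s_t^2}:\ u_t\ge0,\ \ h_{t+1}=c_th_t+a_t-u_t\ge0,\ \ h_0=h_\tau=0\Big\}. \tag{4}$$

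Otherwise $\mathcal C=0$. The quantity $\alpha\mathcal C/2$ is the causal certificate of Anonymous (2026), which a lower-hull scan computes in $O(\tau)$ operations. Both charges are now random, since they are functions of the transcript.

### 4.3 Fully Adaptive Privacy Guarantee

Let $P^D$ be the law of the transcript, and let $\mathcal C_k,\mathcal M_k$ be the charges of segment $k$.

**Theorem 1 (Fully adaptive filter).** *Fix $\beta\in(0,1/2]$ and put $K=72000$. Suppose a monitored iteration satisfies (2) and, on every transcript,*

$$\sum_k\Big[(1+\beta)\,\mathcal C_k+\frac K\beta\,\mathcal M_k\Big]\le\mu^2. \tag{5}$$

*Then $D_\alpha(P^D\|P^{D'})\le\alpha\mu^2/2$ for every $\alpha>1$.*

**Corollary 1 (Separate budgets).** *If instead $\sum_k\mathcal C_k\le\mu_{\rm f}^2$ and $\sum_k\mathcal M_k\le\mu_{\rm m}^2$ on every transcript, the conclusion holds with*

$$\mu^2=\mu_{\rm f}^2+540\,\mu_{\rm f}\mu_{\rm m}+144000\,\mu_{\rm m}^2. \tag{6}$$

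As the monitors' share of the budget tends to zero, (6) recovers the fixed-schedule certificate with leading constant one. The convergence is uniform in the horizon, the dimension and the controller. We have not optimized the other constants.

The proof, in Appendix A, interpolates between the datasets and bounds the score of the transcript. Given all monitors of a segment, the allocation is deterministic, but the training noise has a drift. The drift's contribution to the score is a conditional expectation of a second term, which enters with the opposite sign. We bound their difference by following each unit of shift separately. The monitors' response to one unit is a martingale. The allocation only selects the time from which that response counts, so a maximal inequality controls all allocations at once.

## 5 Certification-Adaptive Algorithm

### 5.1 Enforcing the Filter

Algorithm 1 enforces (5) for every slot, so its transcript is $\mu$-concentrated. Every test in it uses only public quantities.

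> **Algorithm 1: Hindsight filter**
>
> **Require:** budget $\mu^2$, slack $\beta$, maximum horizon $T$.
>
> For each slot, set its expenditure and its bound $d$ to zero. Repeat until the controller halts:
>
> 1. Receive an update and a monitor from the controller, with their bounds (2).
> 2. For each slot, set $d\leftarrow c_td+a_t$ and compute the price $(K/\beta)(\ell_td+e_t)^2$.
> 3. If every slot can afford its price, charge it. Otherwise replace the monitor by $G_t=0$.
> 4. Perform (1) and publish $Y_t$.
> 5. If a checkpoint is requested, compute (4) for each slot. If every slot can afford $(1+\beta)\mathcal C$, charge it, publish $X_{t+1}$, and reset $d$ to zero.

A controller that must eventually release a model can check, before each step, that a checkpoint after that step would be affordable.

### 5.2 Live Anchor Selection

Consider the update

$$\phi_{t+1}=\Pi\big[\phi_t-\eta\big(\widehat g_t^D(\phi_t)+\lambda_t(\phi_t-\phi_0)\big)+\eta\sigma\zeta_t\big],$$

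where $\Pi$ projects onto a closed convex set containing $\phi_0$. Suppose the batch field $\widehat g_t^D$ is $L_t$-Lipschitz with $0<\eta L_t\le1$, and changes by at most $\bar a$ between neighboring datasets. The exactly Gaussian-smoothed clipped fields of Anonymous (2026) have such bounds. We may take $c_t=|1-\eta\lambda_t|+\eta L_t$.

Let the controller observe the gradient norm at the current iterate,

$$Y_t=\|\widehat g_t^D(\phi_{t+1})\|/\nu_t+\xi_t.$$

It chooses anchors, public batches, monitor scales $\nu_t$ and a stopping time, and releases the last model.

**Corollary 2 (Horizon-independent live monitoring).** *Fix $B\ge0$ and $\gamma,\nu>0$. Suppose that on every transcript $\sum_t\nu_t^{-2}\le\nu^{-2}$ and*

$$\prod_{t=j}^{k-1}c_t\le e^{B-\gamma(k-j)}\quad\text{for all }j<k. \tag{7}$$

*Then the monitors and final model are jointly $\mu$-concentrated, with $\mu$ given by (6) and*

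$$\mu_{\rm f}^2=\frac{4e^{2B}\bar a^2}{\sigma^2(1-e^{-\gamma})},\qquad \mu_{\rm m}=\frac{\bar a}{\nu}\Big(1+\frac{e^B}{1-e^{-\gamma}}\Big).$$

The safe-anchor rule of Anonymous (2026) enforces (7) online when $\eta L_t\le e^{-\gamma}$. The first term of (6) is then that paper's horizon-independent envelope. The number of monitoring times enters only through $\sum_t\nu_t^{-2}$.

## 6 Optimality of the Guarantee

The release charge cannot be reduced, even without adaptivity.

**Proposition 1 (The certificate is exact).** *Fix a schedule $(c_t,a_t,s_t)_{t<\tau}$ with no monitors and one final release. The smallest $\mu^2$ such that $D_\alpha\le\alpha\mu^2/2$ for all $\alpha>1$ and all maps satisfying (2) is $\mathcal C$.*

When the schedule is fixed in advance, monitors can be added at total cost $\mathcal C+\mathcal M$ (Remark 1). This fails under adaptivity.

**Theorem 2 (The cross term is necessary).** *For all $0<\mu_{\rm m}\le\mu_{\rm f}\le1$, there is a one-dimensional anchored run with a linear loss, at most two updates, one monitor and one release, with the following properties. Every transcript has $\mathcal C\le\mu_{\rm f}^2$ and $\mathcal M\le\mu_{\rm m}^2$. If the run is $\mu$-concentrated, then*

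$$\mu^2\ge\mu_{\rm f}^2+\mu_{\rm f}\mu_{\rm m}/12.$$

*This holds even if only the sign of the monitor is published with the model.*

The controller measures the distance from the anchor. It releases the model if the reading is large, and otherwise returns to the anchor and trains again. Both branches have the same certificate, but the monitor preferentially releases models that reveal more.

Thus, for $\mu_{\rm m}\le\mu_{\rm f}\le1$, the worst-case value of $\mu^2$ is $\mu_{\rm f}^2+\Theta(\mu_{\rm f}\mu_{\rm m})$. Taking $\mu_{\rm m}=24\beta\mu_{\rm f}$ shows that, for $\beta\le1/24$, the coefficient $K/\beta$ in (5) cannot be replaced by anything below $1/(576\beta)$. No finite coefficient works with $\beta=0$.

## 7 Conclusion

A Lipschitz Gaussian iteration can be steered by Lipschitz Gaussian monitors and then charged its causal PABI certificate in hindsight. With a small monitor budget, the overhead is of the order of the geometric mean of the two budgets, and this order is optimal.

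Several limitations remain. The constants in our upper and lower bounds are far apart, and the upper ones are too large for most numerical uses. Monitors are charged at the unamplified distance $d_t$, so a very precise monitor can cost more than a checkpoint. Finally, the proof covers neither bounded-diameter amplification nor secret minibatches.

## A Proofs for the Certification Framework

We first reduce Theorem 1 to an inequality for the score of one segment. We then represent that score, condition on the monitors, and bound the remainder.

### A.1 Reduction to a Score Inequality

Condition on the public randomness. For $\theta\in[0,1]$, run the same controller with

$$F_t^\theta=(1-\theta)F_t^{D'}+\theta F_t^D,\qquad G_t^\theta=(1-\theta)G_t^{D'}+\theta G_t^D.$$

These maps obey the Lipschitz bounds in (2). Let $P_\theta$ be the transcript law and $p_\theta$ its density with respect to Lebesgue measure on each pattern of releases.

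For a fixed transcript consistent with the controller, $p_\theta$ is an integral of Gaussian densities whose means are affine in $\theta$, with bounded slopes. It is therefore positive and continuously differentiable in $\theta$. Write $\Lambda_\theta=\partial_\theta\log p_\theta$.

**Lemma 1 (From scores to Rényi divergence).** *If $\mathbb E_{P_\theta}e^{\lambda\Lambda_\theta}\le e^{\lambda^2\mu^2/2}$ for all $\theta\in[0,1]$ and $\lambda\in\mathbb R$, then $D_\alpha(P_1\|P_0)\le\alpha\mu^2/2$.*

*Proof.* Let $E$ be a set of finite positive measure on which $\log p_\theta$ and $\Lambda_\theta$ are bounded uniformly in $\theta$. Let $R$ have density proportional to $\mathbf 1_Ep_1^\alpha p_0^{1-\alpha}$, and put $k(\theta)=\mathrm{KL}(R\|P_\theta)$. Then $k'=-\mathbb E_R\Lambda_\theta$.

The Donsker–Varadhan inequality gives $\lambda\mathbb E_R\Lambda_\theta\le k+\lambda^2\mu^2/2$ for all $\lambda$. Hence $|k'|\le\mu\sqrt{2k}$, so $\sqrt{2k(0)}\le\sqrt{2k(1)}+\mu$. Consequently,

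$$\log\int_Ep_1^\alpha p_0^{1-\alpha}=(\alpha-1)k(0)-\alpha k(1)\le\sup_{x\ge0}\frac{(\alpha-1)(x+\mu)^2-\alpha x^2}{2}=\frac{\alpha(\alpha-1)\mu^2}{2}.$$

Such sets $E$ exhaust the support, so monotone convergence finishes the proof. □

The density factors over segments, and $\Lambda_\theta$ is the sum of their conditional scores. We will show that, given the transcript before a segment, its score $\Lambda$ satisfies

$$\mathbb E\exp\Big(\lambda\Lambda-\frac{\lambda^2}2\Big[(1+\beta)\mathcal C+\frac K\beta\mathcal M\Big]\Big)\le1\qquad(\lambda\in\mathbb R). \tag{8}$$

Multiplying over the at most $T$ segments and using (5) gives the hypothesis of Lemma 1. It remains to prove (8).

From now on, fix $\theta$ and one segment. Its initial state $X_0$ is known. Its monitor sequence $Y=(Y_t)_{t<\tau}$ determines its length, its schedule and whether it ends in a checkpoint.

### A.2 Choice of Allocation

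Divide $X_{t+1}$ by $c_0\cdots c_t$, which is known before step $t$. This divides $a_t,s_t,u_t$ by that product and multiplies $\ell_t$ by it. The score and both charges are unchanged, so we may assume $c_t=1$. Put

$$A_t=\sum_{j\le t}a_j=d_{t+1},\qquad U_t=\sum_{j\le t}u_j,\qquad A=A_{\tau-1},\qquad A_{-1}=U_{-1}=0.$$

An allocation $u\ge0$ is feasible exactly when $U_t\le A_t$ for all $t$ and $U_{\tau-1}=A$.

**Lemma 2 (Delayed allocation).** *Suppose the segment ends in a checkpoint and $A>0$. For $\omega\in(0,1)$, put $\mathcal C'=\mathcal C/(1-\omega)^2$. There is a feasible allocation such that $U_t=0$ whenever $A_t\le\omega A$, and*

$$\sum_{j\le t}u_j^2/s_j^2\le(A_t/A)\,\mathcal C'\quad\text{for all }t. \tag{9}$$

*Proof.* Let $u^*$ minimize (4). Its rates $u_t^*/s_t^2$ are nondecreasing. Otherwise, moving a small amount from a step to the next step, which has a lower rate, would preserve feasibility and reduce the cost.

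Set $U_t=(U_t^*-\omega A)_+/(1-\omega)$. Then $U_t\le U_t^*\le A_t$ and $U_{\tau-1}=A$, and $U_t=0$ when $A_t\le\omega A$. Also $u_t\le u_t^*/(1-\omega)$, so the total cost is at most $\mathcal C'$.

The new rates are still nondecreasing. Since the cost is $\sum_tu_t\cdot(u_t/s_t^2)$, the steps up to $t$ account for at most the fraction $U_t/A\le A_t/A$ of it. □

We use this allocation, which is a measurable function of $Y$. If $A=0$ or there is no checkpoint, we set $u=0$.

### A.3 Representation of the Score

Define

$$b_t=(F_t^D-F_t^{D'})(X_t),\qquad J_t=\mathrm DF_t^\theta(X_t)\ \ (t\ge1),\qquad O_t=\mathrm DG_t^\theta(X_{t+1}).$$

Every state after $X_0$ has a conditional density. By Rademacher's theorem, the maps for both datasets are almost surely differentiable at those states, so the chain rule applies almost surely.

Label the injected shift by $z>0$, with step $j$ supplying the interval $(A_{j-1},A_j]$. For $z$ in that interval and $t\ge j$, let

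$$v_t(z)=J_t\cdots J_{j+1}\,b_j/a_j.$$

Put $v_t(z)=0$ for $z>A_t$. Then $\|v_t(z)\|\le1$. With the noise and schedule held fixed,

$$\dot X_{t+1}:=\partial_\theta X_{t+1}=\int_0^{A_t}v_t(z)\,dz.$$

We pay for the labels in increasing order. Define

$$w_t=\int_{U_{t-1}}^{U_t}v_t(z)\,dz,\qquad n_t(z)=\langle O_tv_t(z),\xi_t\rangle,$$

so that $\|w_t\|\le u_t$. The three terms of the score are

$$S_0=\sum_t\big\langle O_t\dot X_{t+1}+(G_t^D-G_t^{D'})(X_{t+1}),\,\xi_t\big\rangle,$$

$$Z=\sum_t\frac{\langle w_t,\zeta_t\rangle}{s_t},\qquad \Xi=\sum_t\int_0^{U_t}n_t(z)\,dz.$$

**Lemma 3 (Score representation).** *The score $\Lambda$ is the conditional expectation of $S_0+Z-\Xi$ given the segment's transcript.*

*Proof.* Fix a monitor sequence $y$. The schedule and allocation are now deterministic. Regard the states as functions of independent standard Gaussians $\zeta_0,\dots,\zeta_{\tau-1}$, and write $\mathbb E_\zeta$ for this expectation. Put $\xi_t=y_t-G_t^\theta(X_{t+1})$, and let $H$ be the product of the standard Gaussian densities at the $\xi_t$. It is positive, bounded, and Lipschitz in $\zeta$ and $\theta$.

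Suppose $y$ ends in a checkpoint, and let $f$ be smooth and compactly supported. The segment density satisfies $\int f(x)p_\theta(y,x)\,dx=\mathbb E_\zeta[Hf(X_\tau)]$. Dominated convergence gives

$$\partial_\theta\mathbb E_\zeta[Hf]=\mathbb E_\zeta\big[H\big(S_0f+\langle\nabla f,\dot X_\tau\rangle\big)\big].$$

For fixed $y$, the bounded vector $w_t$ depends only on $\zeta_0,\dots,\zeta_{t-1}$. Gaussian integration by parts therefore gives

$$\mathbb E_\zeta[HfZ]=\sum_t\mathbb E_\zeta\langle w_t/s_t,\nabla_{\zeta_t}(Hf)\rangle.$$

The derivative of $X_{t+1}$ in the combined direction $(w_j/s_j)_j$ is

$$\sum_{j\le t}J_t\cdots J_{j+1}w_j=\int_0^{U_t}v_t(z)\,dz,$$

which equals $\dot X_\tau$ at $t=\tau-1$. Thus

$$\mathbb E_\zeta[HfZ]=\mathbb E_\zeta\big[H\big(\Xi f+\langle\nabla f,\dot X_\tau\rangle\big)\big].$$

Subtracting yields $\partial_\theta\mathbb E_\zeta[Hf]=\mathbb E_\zeta[Hf(S_0+Z-\Xi)]$, as required. Without a checkpoint, take $f=1$ and use $Z=\Xi=0$. □

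Under the law of the run, call the order $\zeta_0,\xi_0,\zeta_1,\xi_1,\dots$ the *natural filtration*. The coefficient of $\xi_t$ in $S_0$ is known before $\xi_t$ is drawn, and has norm at most $\ell_tA_t+e_t$. Hence

$$\mathbb E\,e^{\lambda S_0-\lambda^2\mathcal M/2}\le1. \tag{10}$$

**Remark 1.** Lemma 3 holds for any feasible allocation determined by $Y$. For a fixed schedule, use $u^*$. Then $S_0+Z-\Xi$ is a martingale in the natural filtration, with conditionally Gaussian increments and total conditional variance at most $\mathcal C+\mathcal M$. Lemma 1 gives the additive bound.

### A.4 A Maximal Inequality Independent of the Allocation

For $i\in\mathbb Z$, say that step $t$ lies in *bin $i$* if $2^{i-1}<A_t\le2^i$. Define

$$N_i^*(z)=\max_t\Big|\sum_{j\le t,\ j\text{ in bin }i}n_j(z)\Big|,\qquad \Psi_\lambda=\sum_{i\in\mathbb Z}2^{-i}\int_0^{2^i}\sinh^2\!\big(2\lambda\,2^iN_i^*(z)\big)\,dz.$$

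Neither quantity involves $u$. For fixed $i$ and $z$, the partial sums defining $N_i^*(z)$ form a martingale in the natural filtration. Its increments are conditionally centered Gaussians with variance at most $\ell_t^2$.

**Lemma 4 (Self-normalized maximal bound).** *For every $\lambda\in\mathbb R$,*

$$\mathbb E\big[(1+\Psi_\lambda)\,e^{-400\lambda^2\mathcal M}\big]\le1.$$

*Proof.* Put $x=400\lambda^2\mathcal M$. For an integer $n\ge1$, discard each monitor at which the running sum defining $x$ exceeds $n$. This decision is made before that monitor's noise is drawn. Let $\Psi^{(n)}$ be $\Psi_\lambda$ computed from the retained monitors. It equals $\Psi_\lambda$ on $\{x\le n\}$.

Fix $i$ and $z$. Let $\Gamma_t$ be $2\lambda2^i$ times the retained partial sum, with terminal value $\Gamma$ and total conditional variance $V$. Since $2^i<2A_t$ in bin $i$,

$$V\le V_i:=16\lambda^2\sum_{t\text{ retained in bin }i}\ell_t^2A_t^2,\qquad \sum_iV_i\le\frac{\min(x,n)}{25}.$$

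Conditional Gaussianity gives $\mathbb E[\cosh(2\Gamma)e^{-2V}]=1$. Therefore

$$\mathbb E[(\cosh2\Gamma-1)e^{-2V}]=\mathbb E[1-e^{-2V}]\le2\,\mathbb EV_i.$$

The function $|\sinh|$ is convex and $V\le n/25$. Doob's $L^2$ inequality now gives

$$\mathbb E\max_t\sinh^2\Gamma_t\le4\,\mathbb E\sinh^2\Gamma=2\,\mathbb E(\cosh2\Gamma-1)\le4e^{0.08n}\,\mathbb EV_i.$$

Average over $z$ and sum over $i$ to obtain $\mathbb E\Psi^{(n)}\le0.16\,n\,e^{0.08n}\,\mathbb E\min(x,1)$. Splitting according to $n-1\le x<n$,

$$\mathbb E[\Psi_\lambda e^{-x}]\le0.16\sum_{n\ge1}n\,e^{0.08n-(n-1)}\,\mathbb E\min(x,1)\le\tfrac12\,\mathbb E\min(x,1)\le\mathbb E[1-e^{-x}].\qquad\square$$

### A.5 Conditioning on the Monitors

Fix $\omega\in(0,1/24]$ and $m=\lceil\log_2(1/\omega)\rceil$. Fix a monitor sequence $y$ that ends in a checkpoint and has $A>0$. Let $I$ be the bin of the last step. By Lemma 2, every step with $U_t>0$ lies in a bin $I-j$ with $0\le j\le m$. Put

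$$q_j=\sum_{t\text{ in bin }I-j}u_t^2/s_t^2.$$

Since $A>2^{I-1}$, inequality (9) gives

$$\sum_{j=0}^mq_j\le\mathcal C',\qquad\sum_{k=j}^mq_k\le2^{1-j}\mathcal C'. \tag{11}$$

Embed the training noise in a Brownian motion $W$ with filtration $(\mathcal F_r)$, so that $\zeta_t=W_{t+1}-W_t$. The conditional law given $Y=y$ has density $H/\mathbb E_\zeta H$ with respect to Wiener measure. Write $\mathbb E_y$ for its expectation.

We use a standard consequence of the Clark–Ocone formula and Girsanov's theorem (Föllmer, 1985; Nualart, 2006). Let $H$ be a positive, bounded, Lipschitz function of the unit increments of $W$. Under the reweighted law,

$$\widetilde W_r=W_r-\int_0^r\chi_{r'}\,dr',\qquad \chi_r=\mathbb E_y[\nabla_{\zeta_t}\log H\mid\mathcal F_r]\quad(t\le r<t+1), \tag{12}$$

defines an $(\mathcal F_r)$-Brownian motion $\widetilde W$.

Let $\pi(z)$ be the step that pays for label $z\in(0,A]$, so that $U_{\pi(z)-1}<z\le U_{\pi(z)}$. Define

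$$\Theta_j(z)=\sum_{t\ge\pi(z),\ t\text{ in bin }I-j}n_t(z),$$

and put $\Theta_j(z)=0$ for $z>A$. Then $\Theta_j(z)=0$ for $z>2^{I-j}$, and $|\Theta_j(z)|\le2N_{I-j}^*(z)$. Exchanging sums and applying the chain rule give, respectively,

$$\Xi=\sum_j\int_0^A\Theta_j(z)\,dz,\qquad \langle w_t/s_t,\nabla_{\zeta_t}\log H\rangle=\sum_j\int_{U_{t-1}}^{U_t}\Theta_j(z)\,dz.$$

Substituting (12) into $Z$, and using that $w_t$ is $\mathcal F_t$-measurable, we obtain

$$Z-\Xi=\sum_{j=0}^m(\widetilde Z_j-R_j), \tag{13}$$

where

$$\widetilde Z_j=\sum_{t\text{ in bin }I-j}\frac{\langle w_t,\widetilde W_{t+1}-\widetilde W_t\rangle}{s_t},$$

$$R_j=\int_0^A\!\!\int_0^1\Big(\Theta_j(z)-\mathbb E_y[\Theta_j(z)\mid\mathcal F_{\pi(z)+r}]\Big)\,dr\,dz.$$

Let $t_j$ be the number of steps with $A_t\le2^{I-j}$. Both $\widetilde Z_j$ and $R_j$ are $\mathcal F_{t_j}$-measurable. Since $\widetilde W$ is a Brownian motion and $\|w_t\|\le u_t$,

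$$\mathbb E_y[e^{\lambda\widetilde Z_j}\mid\mathcal F_{t_{j+1}}]\le e^{\lambda^2q_j/2}. \tag{14}$$

For any integrable variable $V$ and $\sigma$-field $\mathcal F$,

$$\mathbb E[e^{V-\mathbb E[V\mid\mathcal F]}\mid\mathcal F]\le\mathbb E[e^V\mid\mathcal F]\,\mathbb E[e^{-V}\mid\mathcal F]\le\mathbb E[\cosh V\mid\mathcal F]^2\le1+\mathbb E[\sinh^2V\mid\mathcal F].$$

Write $R_j$ as an average over $(z,r)\in(0,2^{I-j}]\times[0,1]$. Jensen's inequality, followed by the last display with $V=\lambda2^{I-j}\Theta_j(z)$, gives

$$\mathbb E_ye^{\lambda R_j}\le\mathbb E_y[1+\Psi_\lambda]\qquad(\lambda\in\mathbb R). \tag{15}$$

Set $\varrho_j=\omega2^{j/2}/2$ for $0\le j\le m$. Since $2^m<2/\omega$ and $\sum_{j\ge0}2^{-j/2}<3.42$,

$$\sum_j\varrho_j\le2.42\sqrt\omega\le\tfrac12,\qquad\sum_j\varrho_j^{-1}\le\frac7\omega,\qquad2\sum_j\varrho_j2^{1-j}\le7\omega. \tag{16}$$

**Lemma 5 (Conditional exponential bound).** *For every monitor sequence $y$ and every $\lambda\in\mathbb R$,*

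$$\mathbb E_ye^{\lambda(Z-\Xi)}\le e^{\lambda^2(1+7\omega)\mathcal C'/2}\prod_{j=0}^m\big(\mathbb E_y[1+\Psi_{\lambda/\varrho_j}]\big)^{\varrho_j}.$$

*Proof.* The claim is trivial if $u=0$. Otherwise put

$$\Sigma_j=\sum_{k=j}^m(\widetilde Z_k-R_k),\qquad\kappa_j=1-\sum_{k<j}\varrho_k,$$

with $\Sigma_{m+1}=0$. Since $\kappa_j=\varrho_j+\kappa_{j+1}$, Hölder's inequality gives

$$\big(\mathbb E_ye^{\lambda\Sigma_j/\kappa_j}\big)^{\kappa_j}\le\big(\mathbb E_ye^{-\lambda R_j/\varrho_j}\big)^{\varrho_j}\big(\mathbb E_ye^{\lambda(\Sigma_{j+1}+\widetilde Z_j)/\kappa_{j+1}}\big)^{\kappa_{j+1}}.$$

The variable $\Sigma_{j+1}$ is $\mathcal F_{t_{j+1}}$-measurable. By (14), the last factor is at most

$$e^{\lambda^2q_j/(2\kappa_{j+1})}\big(\mathbb E_ye^{\lambda\Sigma_{j+1}/\kappa_{j+1}}\big)^{\kappa_{j+1}}.$$

Iterate from $j=0$, using (13), (15) and $\Psi_{-\lambda}=\Psi_\lambda$. It remains to bound the accumulated exponent. By (11) and (16),

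$$\sum_j\frac{q_j}{\kappa_{j+1}}\le\sum_jq_j\Big(1+2\sum_{k\le j}\varrho_k\Big)\le\mathcal C'+2\sum_k\varrho_k2^{1-k}\mathcal C'\le(1+7\omega)\,\mathcal C'.\qquad\square$$

### A.6 Proof of Theorem 1

Set $\omega=\beta/12$ and $\mathcal B=(1+7\omega)\mathcal C'+5600\,\mathcal M/\omega$. Both charges are functions of $Y$, and $800\sum_j\varrho_j^{-1}\le5600/\omega$. Lemma 5 therefore gives

$$\mathbb E\,e^{\lambda(Z-\Xi)-\lambda^2\mathcal B/2}\le\mathbb E\prod_{j=0}^m\Big(\mathbb E\big[(1+\Psi_{\lambda/\varrho_j})\,e^{-400\lambda^2\mathcal M/\varrho_j^2}\ \big|\ Y\big]\Big)^{\varrho_j}\le1.$$

The last step uses Hölder's inequality, $\sum_j\varrho_j\le1$, and Lemma 4.

Combine this bound with (10) by Hölder's inequality with weights $1-\omega$ and $\omega$:

$$\mathbb E\exp\Big(\lambda(S_0+Z-\Xi)-\frac{\lambda^2}2\Big[\frac{\mathcal B}{1-\omega}+\frac{\mathcal M}\omega\Big]\Big)\le1.$$

For $\omega\le1/24$, we have $(1+7\omega)/(1-\omega)^3\le1+12\omega$ and $5600/(1-\omega)+1\le6000$. The bracket is thus at most $(1+\beta)\mathcal C+K\mathcal M/\beta$. Lemma 3 and conditional Jensen's inequality yield (8), which proves the theorem. □

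### A.7 Proofs of the Corollaries

*Corollary 1.* If $0<\sqrt K\mu_{\rm m}\le\mu_{\rm f}/2$, choose $\beta=\sqrt K\mu_{\rm m}/\mu_{\rm f}$. The left side of (5) is then at most $\mu_{\rm f}^2+2\sqrt K\mu_{\rm f}\mu_{\rm m}$.

If $\sqrt K\mu_{\rm m}>\mu_{\rm f}/2$, choose $\beta=1/2$. The left side is then at most $\mu_{\rm f}^2+\sqrt K\mu_{\rm f}\mu_{\rm m}+2K\mu_{\rm m}^2$.

If $\mu_{\rm m}=0$, let $\beta\downarrow0$. All three cases give (6), since $2\sqrt K<540$. □

*Corollary 2.* Here $a_t=\eta\bar a$, $s_t=\eta\sigma$, $\ell_t=L_t/\nu_t$ and $e_t=\bar a/\nu_t$. Condition (7) gives $d_{t+1}\le\eta\bar ae^B/(1-e^{-\gamma})$. Together with $\eta L_t\le1$, this implies $\mathcal M\le\mu_{\rm m}^2$.

Anonymous (2026, Appendix A.5) proves the following deterministic bound: if $s_t=s$, $a_t\le a$, and positive factors $c_t$ satisfy (7), then (4) is at most $4e^{2B}a^2/(s^2(1-e^{-\gamma}))$. Applying it to each realized schedule gives $\mathcal C\le\mu_{\rm f}^2$. □

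## B Proofs of the Optimality Results

Write $P$ and $Q$ for the laws under $D$ and $D'$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

### B.1 Proof of Proposition 1

Corollary 1 gives the upper bound. For the lower bound, normalize to $c_t=1$. The optimal rates $u_t^*/s_t^2$ are nondecreasing, as shown in Lemma 2. Group the steps into maximal blocks of equal rate $r_1<\dots<r_n$.

We have $U_t^*=A_t$ at the end of each block. Otherwise, moving a small payment back from the next step would lower the cost. Hence, if block $k$ has total noise variance $V_k$, its total injection is $r_kV_k$, and $\mathcal C=\sum_kr_k^2V_k$.

Fix $\alpha>1$ and work in dimension one with $X_0=0$. Each update adds $a_t$ under $D$ and zero under $D'$. The first update of block $k+1$ begins by applying the 1-Lipschitz map $x\mapsto\min(x-\alpha r_kV_k,0)$. Let $g_k\sim\mathcal N(0,V_k)$ be the total noise in block $k$, and put $E=\{X_\tau\ge\alpha r_nV_n\}$.

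Under $D$, the event $E$ occurs whenever $g_k\ge(\alpha-1)r_kV_k$ for all $k$. Thus, as $\alpha\to\infty$,

$$\log P(E)\ge-(\alpha-1)^2\mathcal C/2-O(\log\alpha).$$

Under $D'$, every block starts from a nonpositive point. The event $E$ therefore forces $\sum_{j\ge k}g_j\ge\alpha\sum_{j\ge k}r_jV_j$ for each $k$. Multiply by $r_k-r_{k-1}\ge0$, with $r_0=0$, and sum over $k$. This gives $\sum_jr_jg_j\ge\alpha\mathcal C$. That sum is centered Gaussian with variance $\mathcal C$, so $Q(E)\le e^{-\alpha^2\mathcal C/2}$.

By data processing,

$$(\alpha-1)D_\alpha(P\|Q)\ge\alpha\log P(E)-(\alpha-1)\log Q(E)\ge\alpha(\alpha-1)\mathcal C/2-O(\alpha\log\alpha).$$

Letting $\alpha\to\infty$ shows that $\mu^2\ge\mathcal C$. □

### B.2 Proof of Theorem 2

Put $a=\mu_{\rm f}$, $\ell=\mu_{\rm m}/\mu_{\rm f}$, $c=\ell/200$ and $a'=(1-c)a$. Let $\theta=1$ under $D$ and $\theta=0$ under $D'$. Starting from zero, run

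$$X_1=\theta a+\zeta_0,\qquad Y_0=\ell|X_1|+\xi_0.$$

If $Y_0\ge0$, release $X_1$ and halt. Otherwise release $X_2=\theta a'+\zeta_1$ and halt.

These are gradient steps on the loss $-x$ of a single record, with step sizes $a$ and $a'$. The first has no anchor, and the second has anchor strength $1/a'$. The bounds $c_0=1$ and $c_1=c$ are valid. On both branches $\mathcal M=\ell^2a^2=\mu_{\rm m}^2$ and $\mathcal C\le a^2$. For the second branch, use $u_0=0$ and $u_1=ca+a'=a$.

Consider only the sign of $Y_0$ and the released model, and let $E=\{Y_0\ge0\}$. On $E$, the model has subprobability density $\varphi(x-\theta a)\Phi(\ell|x|)$. By symmetry, this branch contributes

$$\int\varphi(x)\Phi(\ell|x|)(a^2/2-ax)\,dx=Q(E)\,a^2/2$$

to $\mathrm{KL}(Q\|P)$. The other branch contributes

$$Q(E^c)\log\frac{Q(E^c)}{P(E^c)}+Q(E^c)\frac{a'^2}2\ge P(E)-Q(E)+Q(E^c)\frac{a'^2}2.$$

Hence $\mathrm{KL}(Q\|P)\ge a'^2/2+P(E)-Q(E)$.

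For $0\le b\le1$, using $\ell\le1$ and $\sinh(bx)\ge bx$,

$$\frac{d}{db}\,\mathbb E\,\Phi(\ell|b+\zeta_0|)=\frac\ell\pi e^{-b^2/2}\int_0^\infty e^{-(1+\ell^2)x^2/2}\sinh(bx)\,dx\ge\frac{\ell b}{2\pi\sqrt e}.$$

Integrating from $0$ to $a$ gives $P(E)-Q(E)\ge\ell a^2/(4\pi\sqrt e)$. Since $a'^2/2\ge a^2/2-ca^2$,

$$\mathrm{KL}(Q\|P)\ge\frac{a^2}2+\Big(\frac1{4\pi\sqrt e}-\frac1{200}\Big)\ell a^2\ge\frac12\Big(\mu_{\rm f}^2+\frac{\mu_{\rm f}\mu_{\rm m}}{12}\Big).$$

A $\mu$-concentrated mechanism has $\mathrm{KL}(Q\|P)\le\mu^2/2$, which proves the theorem. □
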